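# Incrementality Bidding under Confounding: The Value of Seeing Lost Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

The incrementality of an ad is its causal effect on conversions. It is hard to measure because the users who attract high competing bids also differ in how they convert. Existing online-learning guarantees for sequential incrementality bidding exclude this confounding. We allow arbitrary dependence among a user's auction prices, organic conversions, ad effects and conversion delays, and we determine the minimax regret exponent.

Suppose there are $T$ users with $H$ auctions each, and the price of each lost auction is disclosed with probability $p$. The optimal exponent $\rho$ in a regret bound $\mathrm{poly}(H)\,T^{\rho}$ is $1/2$ for $p=1$, $2/3$ for $1/2\le p<1$, and $(2-2p)/(2-p)$ for $p\le1/2$. In particular, no exponent below one is possible if the bidder sees only the prices she pays. The same impossibility holds if every lost price is reported with Gaussian noise. Exact reports on any constant fraction of lost auctions restore polynomial learnability.

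## 1 Introduction

An online ad platform offers the same user to an advertiser many times, and an automated bidder must decide what each opportunity is worth. The right measure is *incrementality*: the number of conversions that would not have happened without the ad (Lewis and Wong, 2018). It depends on when the user last saw the ad, so bidding is a sequential problem.

Badanidiyuru, Feng, Li and Xu (2022) gave the first online-learning treatment of this problem. Each user brings $H$ auctions, the effect of an impression depends on the time since the previous one, and conversions arrive mixed and delayed. They obtain regret $\tilde O(H^2\sqrt T)$ over $T$ users. Their model makes two assumptions that matter here. Competing bids are independent of how the user responds, and the highest competing bid is revealed after every auction.

The first assumption removes a central difficulty of ad measurement (Lewis and Wong, 2018; Gordon et al., 2019), namely that competitors also know something about the user. Suppose half of the users cost $0.2$ and convert at rate $0.5$, but only if shown the ad. The other half cost $0.9$ and convert at rate $1$ regardless. A bid of $0.5$ is profitable. Yet a comparison of won and lost auctions reports that the ad *reduces* conversions.

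For a single auction, randomizing the bid removes this bias. For a sequence of auctions a further obstacle appears. To evaluate a policy, we must know whether it would have lost every auction between two impressions, and this depends on the prices of those auctions. The bidder can learn such a price by winning. But winning shows an ad, which changes the effect she wanted to measure. What she can learn therefore depends on what the platform says about the auctions she loses.

**Our Results and Contributions.** We keep the recency model of Badanidiyuru et al. and let users come from an arbitrary distribution. Our main result (Theorem 1, with Theorem 4 for noisy reports) determines the regret exponent when factors polynomial in $H$ are allowed.

| Reports on lost auctions | Optimal exponent of $T$ |
|---|---|
| Always exact | $1/2$ |
| Exact with probability $p\in[1/2,1)$ | $2/3$ |
| Exact with probability $p\in(0,1/2)$ | $(2-2p)/(2-p)$ |
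| None, or always given with Gaussian noise | $1$ |

So $\sqrt T$ regret survives arbitrary confounding under full disclosure, with no model of the delays. It is lost if any constant fraction of the reports is withheld. The lower bounds need only $H=O(\log T)$ auctions per user. They hold even if the price distribution is known and every conversion is correctly attributed.

The last row holds even when prices are independent across auctions, as in the original model. In that case, with no reports and polynomially many price levels, we show that the regret is $T^{1-\Theta(1/\log H)}$ up to $\mathrm{poly}(H)$ factors, for $T\le2^{\sqrt H}$.

*Technically*, we connect bidding to lossy population recovery, the problem of learning a distribution on strings from samples with erased coordinates. The main work is the lower bound. Unlike a passive observer, a bidder can uncover any coordinate by bidding on it. We construct markets in which this ability is almost useless, and in which informative users are expensive.

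**Related Work.** Cheng, Zhao and Xu (2025) study a personalized version of incrementality bidding with lognormal competing bids. Heymann and Sakhi (2026) study a continuous-time version with i.i.d. competing bids. They obtain near-logarithmic regret for piecewise linear primitives while seeing only the prices paid. For single auctions with i.i.d. competing bids, Wen et al. (2026) obtain the same $\sqrt T$ rate with and without disclosure. None of these models has hidden dependence between prices and responses. Such dependence is allowed for single auctions by Weed, Perchet and Rigollet (2016), and by Cesa-Bianchi et al. (2024), who classify the value of transparency in first-price auctions. To our knowledge, ours are the first minimax rates with both confounding and history-dependent ad effects.

Lossy population recovery was introduced by Dvir et al. (2012), and Moitra and Saks (2013) solved it for every constant erasure rate. Polyanskiy, Suresh and Wu (2017) found its sharp exponent, including the transition at $1/2$; see also De, O'Donnell and Servedio (2017). Our Lemma 1 is an explicit form of their upper bound, and the analytic construction in Lemma 2 follows their lower bound. Hiding a parity among many candidates comes from statistical query lower bounds (Blum et al., 1994).

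Our online algorithms use label-efficient exponential weights (Cesa-Bianchi, Lugosi and Stoltz, 2005) and the standard linear-bandit estimator (Bubeck, Cesa-Bianchi and Kakade, 2012). Finite partial-monitoring games have only the exponents $0$, $1/2$, $2/3$ and $1$ (Bartók et al., 2014). Lattimore (2022) constructs infinite games with every exponent in $(1/2,1)$. Here a continuum of exponents arises from an auction.

## 2 The Sequential Optimization Problem of Confounded Incrementality Bidding

An advertiser, the *learner*, meets $T$ users one after another. Each user is an *episode* of $H$ second-price auctions, called *rounds*.

**Conversion incrementality.** Let $\mathcal P=\{(i,j):0\le i<j\le H\}$ and $d=|\mathcal P|=H(H+1)/2$. A user consists of:

- *prices* $m_1,\dots,m_H\in[0,1]$, the highest competing bids;
- a *baseline* $\beta_\emptyset\in[0,H]$, the expected number of organic conversions;
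- *lifts* $\beta_{ij}\in[0,1]$ for $(i,j)\in\mathcal P$;
- delay densities $g_\emptyset$ and $g_{ij}$ on $[0,\infty)$.

The lift $\beta_{ij}$ is the incrementality of an ad in round $j$ when the previous ad was in round $i$. The value $i=0$ means that there was no previous ad.

Users are drawn independently from an unknown distribution $\mathcal D$, on which we make **no assumption**. The model of Badanidiyuru et al. is the case of deterministic lifts, zero baseline, exponential delays and independent prices.

**From conversion incrementality to realized conversions.** A bid $b\in[0,1]$ wins round $h$ if $b>m_h$, and then pays $m_h$. If the learner wins the rounds $W=\{w_1<\dots<w_l\}$, put $\mathcal P(W)=\{(0,w_1),(w_1,w_2),\dots,(w_{l-1},w_l)\}$. Conversions form a Poisson process with rate
$$\beta_\emptyset\, g_\emptyset(\tau)+\sum_{(i,j)\in\mathcal P(W)}\beta_{ij}\,g_{ij}(\tau-j).$$
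Our algorithms use only their total number $Y$.

**The optimization problem.** Each conversion is worth $1$. With $\theta_{ij}=\beta_{ij}-m_j\in[-1,1]$, the incremental utility of winning $W$ is
$$u(W)=\sum_{(i,j)\in\mathcal P(W)}\theta_{ij}\in[-H,H].$$

## 3 The Benchmark Policy and its Reinforcement Learning

### 3.1 The Offline Benchmark

**Definition 1 (Policy).** A *recency policy* is an array $\pi=(b_{ij})\in[0,1]^{\mathcal P}$. It bids $b_{ij}$ in round $j$ if its last win was in round $i$. A *general policy* may choose each bid as any function of its earlier wins and the prices paid for them. We write $W^\pi$ for the set of rounds that $\pi$ wins.

Recency policies are the benchmark class of Badanidiyuru et al., and we keep this benchmark. Our upper bounds also apply to any finite class of general policies.

### 3.2 Reinforcement Learning with Partial Disclosure

**Learner's Observations.** Each round has an independent coin $D_h\sim\mathrm{Bernoulli}(p)$, where $p$ is known. After the round, the learner sees $D_h$ and whether she won. She sees $m_h$ if she won or if $D_h=1$. She sees all conversion times of a user before the next user arrives. Thus $p=1$ is the "minimum bid to win" feedback of Badanidiyuru et al., and $p=0$ is what the payment rule reveals by itself.

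The learner may choose each bid using everything she has seen. Her regret is
$$\mathrm{Regret}(T)=T\sup_{\pi\text{ recency}}\mathbb E\,u(W^\pi)-\mathbb E\sum_{t=1}^Tu^t(W^t).$$
Let $R_p(H,T)$ be the infimum over algorithms of the supremum over $\mathcal D$ of this quantity. The learner faces two challenges.

- **Challenge 1: there is no Markov decision process to estimate.** The mean of $\beta_{ij}$ among the users for whom $(i,j)\in\mathcal P(W^\pi)$ depends on all of $\pi$'s earlier bids.
- **Challenge 2: observing a price can destroy the measurement.** Whether $(i,j)\in\mathcal P(W^\pi)$ depends on the prices between $i$ and $j$. Winning any of those rounds removes $\beta_{ij}$ from the conversions.

Define
$$\rho(p)=\begin{cases}1/2,&p=1,\\[2pt]2/3,&1/2\le p<1,\\[2pt](2-2p)/(2-p),&0\le p<1/2.\end{cases}$$
Throughout, $C_p$ denotes a constant that depends only on $p$ and may change from line to line.

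**Theorem 1 (The Minimax Regret Exponent).** *Let $p\in[0,1]$.*

*(a) For all $H$ and $T$, we have $R_p(H,T)\le C_p\,H^4\,T^{\rho(p)}\ln^2(2T)$.*

*(b) For every $\varepsilon>0$ there is $C=C(p,\varepsilon)$ such that $R_p(H,T)\ge T^{\rho(p)-\varepsilon}$ whenever $T\ge C$ and $H\ge C\ln T$. This remains true if the learner knows the distribution of the price vector and is told the lift of every impression she buys.*

Hence $\rho(p)$ is the infimum of the exponents $\rho$ for which a bound $\mathrm{poly}(H)\,T^\rho$ is possible. For $0<p<1$ we write
$$a=\max\Big\{1,\frac{1-p}{p}\Big\},\qquad\text{so that}\qquad\rho(p)=\frac{2a}{2a+1}.$$

## 4 Policy Value Estimation via Buy-and-Watch Experiments

Let $0<p<1$. We design an experiment on one user that estimates the utility of every policy at once. It picks a pair $(i,j)$ and *buys* every round up to $i$, which reveals those prices. It then *watches* the rounds between $i$ and $j$ without bidding. Finally it randomizes the ad in round $j$.

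Suppose a policy's bids exceed the price in $N$ of the watched rounds. We need $\mathbb 1\{N=0\}$, but we see only a $\mathrm{Bin}(N,p)$ number of these rounds. The following lemma corrects for the missing ones.

**Lemma 1.** *For every $\delta\in(0,1]$ there is a function $\phi:\mathbb N\to\mathbb R$ with $\|\phi\|_\infty\le C_p\,\delta^{1-a}$ and*
$$\big|\mathbb E\,\phi(\mathrm{Bin}(N,p))-\mathbb 1\{N=0\}\big|\le\delta\qquad\text{for all }N\ge0.$$

Put $\Phi=\max\{1,\|\phi\|_\infty\}$. Define the truncated profit of an episode by
$$U=\min\{Y,\bar U\}-\sum_{h\in W}m_h,\qquad\bar U=4H+2\ln T.$$

> **Algorithm 1: Buy-and-Watch (BAW)**
>
> 1. Draw $(i,j)\in\mathcal P$ and $\xi\in\{-1,1\}$ uniformly.
> 2. Bid $1$ in rounds $1,\dots,i$. Bid $1$ in round $j$ if $\xi=1$. Bid $0$ everywhere else.
> 3. Replay each policy $\pi$ on $m_1,\dots,m_i$. For $h>i$, let $b_h$ be its bid in round $h$ if it loses all rounds strictly between $i$ and $h$.
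> 4. Output the scores
> $$S(\pi)=\frac{2d}{p}\,\xi\,U\cdot\mathbb 1\{i\in W^\pi\cup\{0\}\}\cdot\phi\Big(\sum_{i<h<j}D_h\mathbb 1\{m_h<b_h\}\Big)\cdot D_j\mathbb 1\{m_j<b_j\}.$$

The scores are observable. In particular, a bid of $1$ always reveals the price, because it loses only when the price is $1$.

**Theorem 2 (Estimation Errors of BAW).** *For every fixed user and every general policy $\pi$,*
$$|S(\pi)|\le B:=2d\,\bar U\Phi/p,\qquad|\mathbb E\,S(\pi)-u(W^\pi)|\le d\,(\delta+2\Phi T^{-2}).$$

The guarantee holds user by user, so confounding cannot affect it. The proofs of Lemma 1 and Theorem 2 are in Appendix A.

## 5 The Full RL Algorithm and its Regret Analysis

The full algorithm runs BAW on a small fraction of the users. For the others it follows exponential weights over a finite class $\Pi$.

> **Algorithm 2: Online Bidding for $0<p<1$**
>
> Set $\gamma=\delta=T^{-1/(2a+1)}$ and $\eta=B^{-1}\sqrt{\gamma\ln|\Pi|/T}$. For $t=1,\dots,T$:
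>
> 1. Let $Q_t(\pi)\propto\exp\big(\eta\sum_{t'<t}\hat u_{t'}(\pi)\big)$.
> 2. With probability $\gamma$, run BAW and set $\hat u_t=S/\gamma$.
> 3. Otherwise follow a policy drawn from $Q_t$ and set $\hat u_t=0$.

When $p=1$, every policy can be replayed on every user. We then replace the BAW score by a linear-bandit estimate, so that every episode is informative. This variant is given in Appendix B.

**Remark 1 (Computation).** These algorithms keep one weight per policy. For recency policies their running time is exponential in $\mathrm{poly}(H)$. Our results concern regret only.

**Regret Analysis.** For a finite class, the users need not even be random.

**Theorem 3.** *Let $\Pi$ be a finite class of at least two general policies, and fix any sequence of $T$ users. Algorithm 2, or its variant for $p=1$, satisfies*
$$\max_{\pi\in\Pi}\sum_tu^t(W^\pi)-\mathbb E\sum_tu^t(W^t)\le\begin{cases}C_p\,d\,\bar U\sqrt{\ln|\Pi|}\;T^{\rho(p)},&0<p<1,\\[2pt]C_p\,\bar U\sqrt{dT\ln|\Pi|},&p=1.\end{cases}$$

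Theorem 1(a) follows by first learning a grid of bids from $\lceil\sqrt T\rceil$ users. Both proofs are in Appendix B.

## 6 Matching Lower Bounds

All our hard instances use two prices. A round is *open* if its price is $1/2$ and *closed* if its price is $1$. A *probe* is a bid above $1/2$. It reveals the status of the round, and it wins exactly when the round is open.

Each round also generates a *report*, independently of the others given the statuses, whose law depends only on its status. Under disclosure with probability $p$, the report is the status with probability $p$ and blank otherwise. The learner's *view* $V$ consists of the results of her probes and the reports of the other rounds. Reports of probed rounds can be omitted, since she can simulate them.

**Definition 2 (Block).** A *block* of width $w$ is a distribution $\nu$ with full support on the statuses $Z\in\{0,1\}^w$, where $1$ means open, together with a function $f:\{0,1\}^w\to[-1,1]$ with $f(0)>0$. It has four parameters:

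- the *signal* $s=\nu(0)f(0)$;
- the *leakage* $v=\mathbb E\big[\mathbb E[f(Z)\mid\text{all }w\text{ reports}]^2\big]$;
- the *reach* $r=\sup\mathbb E\big[\mathbb 1\{\text{no win}\}\,|\mathbb E[f(Z)\mid V]|\big]$, where the supremum is over adaptive probing strategies;
- the *hazard* $c=\min_{h,z}\nu(Z_h=1\mid Z_{<h}=z_{<h})>0$.

Probing every round shows that $s\le r\le1$.

We place $k$ groups of $G$ independent blocks between two impressions. The lift of the second impression depends on one secret block from each group. A learner who probes many blocks wins one of their rounds and loses the measurement. She must therefore rely on the reports for almost all blocks.

Before the first impression we place $n$ short stages that make a measurement expensive. The sign of the effect is a secret parity of their prices. A recency policy that knows the secret can compute this parity at no cost. A learner who wants to see all the candidate bits must buy ads that have no effect.

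**Proposition 1.** *Fix a block, integers $n,k\ge0$ and $G\ge1$, and $\alpha\in(0,1/2]$. Put*
$$\Lambda=\frac{s^2}{r^2\,\big(v+1/(cG)\big)},\qquad q=1-\frac{(1-p)^4}{8}.$$
*If $H\ge6n+kGw+2$, there is a finite family of instances with a common price distribution on which every algorithm has worst-case regret at least*
$$\min\Big\{\frac{\alpha Ts^k}{8},\ \frac{\Lambda^k}{64\alpha^2}-\frac{Tq^n}{2}\Big\}.$$
*This holds even if the lifts of purchased impressions are revealed. For $n=0$ it holds for arbitrary report laws.*

It remains to find a block whose leakage is much smaller than its signal.

**Lemma 2.** *Let $0<p<1/2$. For every sufficiently large integer $L$ there is a block with*
$$s=\frac{e^{-L}}{4L},\qquad v\le C_p\,L\,e^{-2aL},\qquad r\le C_p\sqrt L\,e^{-L}.$$

Proposition 1 is proved in Appendix C. Lemma 2 and Theorem 1(b) are proved in Appendix D. Other blocks give the following results, in which prices are independent across rounds and only their correlation with the lifts is new.

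**Theorem 4 (Independent Prices).** *Restrict attention to distributions under which $m_1,\dots,m_H$ are independent.*

*(a) Suppose each lost price $m$ is reported only through a draw from a fixed law $\mathcal K_m$, where $\mathcal K_{1/2}$ is absolutely continuous with respect to $\mathcal K_1$. For every $\varepsilon>0$ there is $C$ such that the minimax regret is at least $T^{1-\varepsilon}$ whenever $T\ge C$ and $H\ge C\ln T$.*

*(b) For $p=0$, all sufficiently large $H$, and $T\le2^{\sqrt H}$, the minimax regret is $\Omega(T^{1-3/\log_2H})$, even with two price levels.*

*(c) For $p=0$, if prices lie in a known set $\mathcal B\supseteq\{0,1\}$ of size $K$, regret $\tilde O(H^4K\,T^{1-1/(64\ln(HK))})$ is achievable.*

Part (a) covers additive Gaussian or Laplace noise of any fixed positive variance. It also covers the absence of reports. The proof is in Appendix E.

## 7 Discussions and Future Work

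Under confounding, disclosure of lost prices determines whether incrementality bidding can be learned from polynomially many users. A platform that wants to limit disclosure can sample its reports or add noise to them. In the worst case, sampling preserves polynomial learnability and noise destroys it.

We have not optimized the power of $H$, and the constants in Theorem 1(b) are large when $p<1/2$. We have not given efficient algorithms. Our hard instances contain a noisy parity problem even when $p=1$, which suggests that efficiency will require assumptions on the confounding. Finally, prices in our model do not react to the learner's wins. Competitors who also bid on recency would violate this.

---

# Appendix

Standard facts (F1)–(F5) are collected in Appendix F.

## A Policy Value Estimation

**Proof of Lemma 1.** For any complex $\omega$, we have $\mathbb E\,\omega^{\mathrm{Bin}(N,p)}=(1-p+p\omega)^N$. If $p\ge1/2$, the function $\phi(l)=(1-1/p)^l$ is therefore unbiased, and it is bounded by $1$.

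Let $p<1/2$, so that $a=1/p-1>1$. Put $L=\ln(1/\delta)$ and
$$\omega(z)=1-\frac{2}{p(z+1)},\qquad\text{so that}\qquad1-p+p\,\omega(z)=\frac{z-1}{z+1}.$$
On the line $z=a+\mathrm iy$ we have $p(z+1)=1+\mathrm ipy$, and hence $|\omega(z)|=1$. Define
$$\phi(l)=\mathrm{Re}\,\frac1{2\pi}\int_{\mathbb R}\omega(z)^l\,\frac{2e^{L(z-1)}}{z^2-1}\,dy,\qquad z=a+\mathrm iy.$$
Since $|z^2-1|\ge(a-1)^2+y^2$ on this line, $|\phi(l)|\le\delta^{1-a}/(a-1)$.

The expectation $\mathbb E\,\phi(\mathrm{Bin}(N,p))$ is the real part of $\frac1{2\pi}\int\Omega(a+\mathrm iy)\,dy$, where
$$\Omega(z)=\Big(\frac{z-1}{z+1}\Big)^N\frac{2e^{L(z-1)}}{z^2-1}.$$
On the strip $0\le\mathrm{Re}\,z\le a$, the function $\Omega$ is $O(y^{-2})$ as $|y|\to\infty$. Its only possible pole there is $z=1$, with residue $\mathbb 1\{N=0\}$. Moving the contour to the imaginary axis gives
$$\frac1{2\pi}\int\Omega(a+\mathrm iy)\,dy=\mathbb 1\{N=0\}+\frac1{2\pi}\int\Omega(\mathrm iy)\,dy.$$
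Finally $|\Omega(\mathrm iy)|=2\delta/(1+y^2)$, so the last term has modulus at most $\delta$. ∎

**Proof of Theorem 2.** None of our algorithms reacts to the current user's conversions. Given the user and $W$, the count $Y$ is therefore Poisson with mean at most $2H$. It follows that
$$\mathbb E(Y-\bar U)_+\le\mathbb E\,e^{Y-\bar U}\le e^{2H(e-1)-\bar U}\le T^{-2}.$$
Thus
$$|U|\le\bar U,\qquad\big|\mathbb E[U\mid\text{user},W]-\beta_\emptyset-u(W)\big|\le T^{-2}.\tag{1}$$
The bound on $|S(\pi)|$ is immediate.

Fix $(i,j)$. The score vanishes unless $i\in W^\pi\cup\{0\}$ and $m_j<b_j$, so assume both. Then $m_j<1$, and $m_i<1$ if $i>0$. The experiment wins $W_0=\{h\le i:m_h<1\}$ when $\xi=-1$, and $W_0\cup\{j\}$ when $\xi=1$. The last win before $j$ is $i$, so the two utilities differ by $\theta_{ij}$. By (1), $\mathbb E[2\xi U]$ is within $2T^{-2}$ of $\theta_{ij}$.

The coins $D_h$ are independent of $(\xi,U)$, and $\mathbb E D_j=p$. The argument of $\phi$ is $\mathrm{Bin}(N,p)$, where $N=\sum_{i<h<j}\mathbb 1\{m_h<b_h\}$. By Lemma 1, $\mathbb E[S(\pi)\mid i,j]/d$ is within $\delta+2\Phi T^{-2}$ of
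$$\theta_{ij}\,\mathbb 1\{i\in W^\pi\cup\{0\}\}\,\mathbb 1\{N=0\}\,\mathbb 1\{m_j<b_j\}=\theta_{ij}\,\mathbb 1\{(i,j)\in\mathcal P(W^\pi)\}.$$
Summing over the $d$ pairs completes the proof. ∎

## B Proofs of Theorem 3 and Theorem 1(a)

We first analyze Algorithm 2 with an arbitrary experiment in place of BAW.

**Lemma 3.** *Suppose an experiment outputs scores with $|S(\pi)|\le B$, where $B\ge H$. Suppose also that $|\mathbb E[S(\pi)-u^t(W^\pi)\mid\text{past}]|\le\Delta$ for all $t$ and $\pi\in\Pi$. Then, for any $\gamma\in(0,1]$ and the corresponding $\eta$, Algorithm 2 has expected regret against each $\pi\in\Pi$ at most*
$$2H\gamma T+2\Delta T+2B\sqrt{T\ln|\Pi|/\gamma}.$$

*Proof.* If $\ln|\Pi|>\gamma T$, the last term exceeds the trivial bound $2HT$. Otherwise $\eta|\hat u_t|\le1$. Since $\mathbb E[\hat u_t(\pi)^2\mid\text{past}]\le B^2/\gamma$, fact (F1) gives
$$\mathbb E\sum_t\big(\hat u_t(\pi)-\langle Q_t,\hat u_t\rangle\big)\le\frac{\ln|\Pi|}\eta+\frac{\eta TB^2}\gamma=2B\sqrt{T\ln|\Pi|/\gamma}.$$
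Replacing the estimates by the true utilities costs at most $2\Delta T$. Each experiment loses at most $2H$ relative to following $Q_t$. ∎

**Proof of Theorem 3 for $0<p<1$.** Apply Lemma 3 with Theorem 2. With $\gamma=\delta=T^{-1/(2a+1)}$ we have
$$\gamma T=\delta T=\delta^{1-a}\sqrt{T/\gamma}=T^{2a/(2a+1)}.$$
The remaining term $4d\Phi/T$ is at most $C_pd$. ∎

**Proof of Theorem 3 for $p=1$.** Let $x(W)\in\{0,1\}^{d+1}$ be the indicator vector of $\mathcal P(W)$ with a constant coordinate $1$ appended. Then $\beta_\emptyset+u(W)$ is linear in $x(W)$. By (F2), there is a distribution $\mu$ on subsets $J\subseteq[H]$ such that
$$\langle z,x(J)\rangle^2\le(d+1)\,\mathbb E_{J'\sim\mu}\langle z,x(J')\rangle^2\qquad\text{for all }z\text{ and }J.\tag{2}$$

Set $\gamma=\sqrt{(d+1)\ln|\Pi|/T}$ and $\eta=\gamma/((d+1)\bar U)$. We may assume $\gamma\le1/2$, since otherwise the bound is trivial. With probability $1-\gamma$, follow a policy drawn from $Q_t$. Otherwise draw $J\sim\mu$ and bid in round $h$
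$$\mathbb 1\big\{1+|\{h'<h:m_{h'}<1\}|\in J\big\}.$$
This wins exactly those winnable rounds whose rank among the winnable rounds lies in $J$. For fixed prices, the resulting feature vector is a fixed linear image of $x(J)$, and every feasible winning set arises from some $J$.

After the episode all prices $m^t$ are known. The learner can therefore compute
$$\Sigma=\mathbb E\big[x(W^t)x(W^t)^\top\mid\text{past},m^t\big],\qquad\hat u_t(\pi)=U\cdot x(W^\pi)^\top\Sigma^+x(W^t),$$
where $\Sigma^+$ is the pseudoinverse. By (2), every feasible $x$ satisfies $\langle z,x\rangle^2\le\frac{d+1}\gamma z^\top\Sigma z$ for all $z$. So $x$ lies in the range of $\Sigma$, and $x^\top\Sigma^+x\le(d+1)/\gamma$. In particular $\eta|\hat u_t|\le1$.

By (1), the conditional mean of $\hat u_t(\pi)$ is within $(d+1)/(\gamma T^2)$ of $\beta^t_\emptyset+u^t(W^\pi)$. The baseline is common to all policies, so it cancels in the regret. Since $\Sigma\succeq(1-\gamma)\sum_\pi Q_t(\pi)x(W^\pi)x(W^\pi)^\top$, we also have
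$$\mathbb E\big[\langle Q_t,\hat u_t^2\rangle\mid\text{past}\big]\le\bar U^2\sum_\pi Q_t(\pi)\,x(W^\pi)^\top\Sigma^+x(W^\pi)\le2(d+1)\bar U^2.$$
By (F1), the regret is at most
$$2H\gamma T+\frac{\ln|\Pi|}\eta+2\eta(d+1)\bar U^2T+\frac{2(d+1)}{\gamma T}=O(\bar U\gamma T).\qquad∎$$

**Proof of Theorem 1(a).** The case $p=0$ is trivial. Otherwise, bid $1$ in every round for the first $n_0=\lceil\sqrt T\rceil$ users. This costs at most $2Hn_0$. Let $\mathcal B_h$ consist of $0$, $1$ and the prices observed in round $h$.

Let $\Pi$ be the class of recency policies with $b_{ij}\in\mathcal B_j$, so that $\ln|\Pi|\le d\ln(n_0+2)$. Apply Theorem 3 to the remaining users. The regret against $\Pi$ is within the claimed bound.

Given any recency policy, round each bid $b_{ij}$ up to $b'_{ij}\in\mathcal B_j$. The two policies win the same rounds and pay the same prices unless $m_j\in[b_{ij},b'_{ij})$ for some $(i,j)$. This interval contains no sampled price. Write the sampled prices as quantiles of uniform variables. The probability of the interval is then at most the largest uniform spacing, whose mean is at most $(1+\ln(n_0+1))/n_0$ by (F3). Rounding thus costs at most
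$$2H\cdot T\cdot d\cdot\frac{1+\ln(n_0+1)}{n_0}=O\big(H^3\sqrt T\ln(2T)\big).\qquad∎$$

## C Proof of Proposition 1

**Prices.** Any surplus rounds come first and are always closed. The remaining rounds appear in the following order.

1. *Stages $l=1,\dots,n$.* Stage $l$ has two independent fair bits $X_{l,0}$ and $X_{l,1}$. It begins with four *test rounds* $(l,e,y)$, for $e,y\in\{0,1\}$. Round $(l,e,y)$ is open exactly when $X_{l,e}=1$. The stage ends with two *memory rounds* $(l,y)$, which are always open.
2. *An anchor round $A$*, which is always open.
3. *Groups $i=1,\dots,k$.* Group $i$ consists of $G$ blocks with statuses $Z_{i,1},\dots,Z_{i,G}\sim\nu$.
4. *Round $H$*, which is always open.

All bits and blocks are independent.

**Lifts.** A *key* is $\kappa=(e_0,\dots,e_n;g_1,\dots,g_k)\in\{0,1\}^{n+1}\times[G]^k$. Put
$$\chi_\kappa=(-1)^{e_0+\sum_{l=1}^nX_{l,e_l}},\qquad F_\kappa=\chi_\kappa\prod_{i=1}^kf(Z_{i,g_i}).$$
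The baseline is zero, and the delay densities are fixed and known. The lift between two test rounds of the same stage is $0$. The lift $\beta_{AH}$ takes values in $\{0,1\}$. Given the prices, its mean is $(1+\alpha F_\kappa)/2$ in instance $\kappa$ and $1/2$ in the *null* instance. All other lifts are $1/2$.

Call an episode *wasteful* if the learner wins two test rounds of one stage. Let $I=\mathbb 1\{(A,H)\in\mathcal P(W)\}$. Every impression costs $1/2$, so
$$u(W)\le I\,(\beta_{AH}-\tfrac12)-\tfrac12\,\mathbb 1\{\text{wasteful}\},\tag{3}$$
with equality if the episode is not wasteful.

We reveal $\beta_{AH}$ to the learner after round $H$ whenever $I=1$. She can then simulate all conversions and all other purchased lifts. Given the past and her own randomness, her behavior in an episode is a deterministic probing strategy. We write $\mathrm{avg}_\kappa$ for the uniform average over keys.

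**Lemma 4.** *The optimal recency policy of instance $\kappa$ has a value $\mathrm{OPT}_\kappa$ satisfying $\mathrm{avg}_\kappa\,\mathrm{OPT}_\kappa\ge\alpha s^k/4$.*

*Proof.* We describe a policy that stores the running parity $y$ in the time of its last win. It starts with $y=e_0$. On entering stage $l$ with parity $y$, it probes the test round $(l,e_l,y)$. If it wins, it next probes the memory round $(l,1-y)$. Otherwise it probes $(l,y)$.

After the stages, it probes the anchor only if $y=0$. While its last win is the anchor, it probes every round of the $k$ blocks $(i,g_i)$, and round $H$. All other bids are $0$.

Each bid depends only on the current round and the last win, and no episode is wasteful. We have $I=1$ exactly when $\chi_\kappa=1$ and $Z_{i,g_i}=0$ for all $i$. The value is therefore $\frac\alpha2\Pr(\chi_\kappa=1)\,s^k$. Averaging over $e_0$ gives the claim. ∎

**Lemma 5.** *Let $\bar v=v+1/(cG)$. Every probing strategy for one episode satisfies:*

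*(i) $|\mathbb E[IF_\kappa]|\le r^k$ for all $\kappa$, and $\mathrm{avg}_\kappa\,\mathbb E[IF_\kappa]=0$;*

*(ii) $\mathrm{avg}_\kappa\,\mathbb E\big[I\,\mathbb E[F_\kappa\mid V]^2\big]\le\bar v^{\,k}\big(\Pr(\text{wasteful})+q^n\big)$.*

*Proof.* The decision to probe a round is determined by the earlier part of the view. The likelihood of a given view is thus a product over rounds of functions of their statuses. Consequently the bits and blocks remain independent given $V$, and the posterior of each depends only on the observations in its own rounds. With $\hat f_{i,g}=\mathbb E[f(Z_{i,g})\mid V]$, we get
$$\mathbb E[F_\kappa\mid V]=\mathbb E[\chi_\kappa\mid V]\prod_i\hat f_{i,g_i}.$$

(i) The indicator $I$ is determined by $V$, and $I=1$ forces no win in any block. Hence
$$|\mathbb E[IF_\kappa]|\le\mathbb E\prod_i\mathbb 1\{\text{no win in block }(i,g_i)\}\,|\hat f_{i,g_i}|.$$
Given everything before its block, each factor has mean at most $r$. This proves the first claim. The second holds because flipping $e_0$ negates $F_\kappa$.

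(ii) Let $I_i$ indicate that there is no win in group $i$, and let $\Xi=\mathrm{avg}_\kappa\,\mathbb E[\chi_\kappa\mid V]^2$. Then
$$\mathrm{avg}_\kappa\,I\,\mathbb E[F_\kappa\mid V]^2\le\Xi\,\prod_{i=1}^k\Big(\frac{I_i}G\sum_{g=1}^G\hat f_{i,g}^{\,2}\Big).\tag{4}$$

Condition on everything before group $i$. If a block is never probed, its posterior is the one given by its reports alone. Therefore
$$I_i\sum_g\hat f_{i,g}^{\,2}\le\sum_g\mathbb E[f(Z_{i,g})\mid\text{its reports}]^2+I_i\cdot\#\{\text{probes in group }i\}.$$
The first term has mean $Gv$. Each probe wins with conditional probability at least $c$. So the expected number of probes in the group, up to and including the first win, is at most $1/c$. The $i$th factor in (4) thus has conditional mean at most $\bar v$. Since $\Xi$ is determined by the stages, the right side of (4) has mean at most $\bar v^{\,k}\,\mathbb E\,\Xi$.

If $n=0$, then $\Xi=1$ and we are done. Otherwise, call a bit *known* if one of its two test rounds was probed or disclosed. Bits that are not known are uniform given $V$, so
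$$\Xi=\prod_{l=1}^n\frac{\#\{\text{known bits of stage }l\}}2.$$
Call a stage *dark* if both of its bits are $1$ and $D_h=0$ in all four of its test rounds. Stages are dark independently, each with probability $(1-p)^4/4$.

In a dark stage every probe of a test round wins. An episode that is not wasteful therefore has at most one known bit in each dark stage. Hence $\Xi\le\mathbb 1\{\text{wasteful}\}+2^{-\#\text{dark}}$, and the last term has mean $q^n$. ∎

**Proof of Proposition 1.** Fix an algorithm, and let $R$ be its largest regret over the null instance and all keys. Let $P_0$ and $P_\kappa$ be the laws of the transcript, including the learner's randomness. Put $\tau=\mathrm{avg}_\kappa\,\mathrm{TV}(P_0,P_\kappa)$.

*Information is expensive.* Never bidding earns $0$. In the null instance, (3) therefore gives
$$\sum_tP_0(\text{episode }t\text{ is wasteful})\le2R.$$
Given the past, the view has the same law in all instances. Only the revealed bit $\beta_{AH}$ differs. Given $V$, its mean in instance $\kappa$ is $(1+\alpha\,\mathbb E[F_\kappa\mid V])/2$. For $|x|\le1/2$,
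$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac{1+x}2)\big)=-\tfrac12\ln(1-x^2)\le x^2.$$
Pinsker's inequality, Jensen's inequality, the chain rule and Lemma 5(ii) now give
$$2\tau^2\le\mathrm{avg}_\kappa\,\mathrm{KL}(P_0\|P_\kappa)\le\alpha^2\bar v^{\,k}(2R+Tq^n).\tag{5}$$

*Profit requires information.* Define the following function of the transcript:
$$\Gamma_\kappa=\frac\alpha2\sum_t\mathbb E[IF_\kappa\mid\text{strategy used in episode }t].$$
By (3), the learner's expected utility in instance $\kappa$ is at most $\mathbb E_\kappa\Gamma_\kappa$. By Lemma 5(i), every transcript satisfies $|\Gamma_\kappa|\le\alpha Tr^k/2$ and $\mathrm{avg}_\kappa\,\Gamma_\kappa=0$. Changing the measure from $P_\kappa$ to $P_0$ gives $\mathrm{avg}_\kappa\,\mathbb E_\kappa\Gamma_\kappa\le\alpha Tr^k\tau$. With Lemma 4,
$$R\ge\alpha T\,\big(s^k/4-r^k\tau\big).$$

If $\tau\le(s/r)^k/8$, this gives $R\ge\alpha Ts^k/8$. Otherwise (5) gives $2R+Tq^n\ge\Lambda^k/(32\alpha^2)$. ∎

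## D Proofs of Lemma 2 and Theorem 1(b)

**Proof of Lemma 2.**

*Step 1: a sequence that is nearly invisible after thinning.* Put $\varrho=1-1/L$, $M=L^3$, and
$$\Psi(z)=\exp\Big(-L\,\frac{1+\varrho z}{1-\varrho z}\Big)=\sum_{N\ge0}\psi_Nz^N.$$
The coefficients are real, and $\psi_0=e^{-L}$. We have $|\Psi|\le1$ on $|z|<1/\varrho$, so Cauchy's estimate gives $|\psi_N|\le\varrho^N$. Hence
$$\sum_N|\psi_N|\le L,\qquad\sum_{N>M}|\psi_N|\le Le^{-L^2}.$$

For $|z|=1$, the point $y=1-\varrho(1-p+pz)$ lies on the circle with diameter $[1-\varrho,\,1-\varrho+2\varrho p]$. It therefore lies in the disc with diameter $[0,\,2p+1/L]$, and so
$$\mathrm{Re}\,\frac1y\ge\frac1{2p+1/L}\ge\frac1{2p}-\frac1{4p^2L}.$$
Consequently $|\Psi(1-p+pz)|=|e^{L-2L/y}|\le e^{1/(2p^2)}e^{-aL}$.

Let $\tilde\psi_l=\sum_{N\le M}\psi_N\Pr(\mathrm{Bin}(N,p)=l)$. Its generating function is $\sum_{N\le M}\psi_N(1-p+pz)^N$. For large $L$, Parseval's identity gives
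$$\sum_l\tilde\psi_l^{\,2}\le C_p\,e^{-2aL}.\tag{6}$$

*Step 2: the number of open rounds.* Let $M'=\lceil(M+1)/p\rceil$. Choose a probability distribution $\mu$ on $\{0,\dots,M'\}$ with
$$\mu_N\ge\frac1{2(M'+1)}\ \text{ for all }N\le M',\qquad\mu_N\ge\frac{|\psi_N|}{2L}\ \text{ for }N\le M.$$
This is possible because each family of lower bounds sums to at most $1/2$. Put $f_N=\psi_N/(2L\mu_N)$ for $N\le M$, and $f_N=0$ otherwise. Then $|f_N|\le1$.

Draw $N\sim\mu$, and let $\tilde\mu$ be the law of $N'\sim\mathrm{Bin}(N,p)$. The quantity $p\Pr(\mathrm{Bin}(N,p)=l)$ is the probability that success number $l+1$ occurs at trial $N+1$. For $l\le M$, fact (F4) therefore gives
$$\tilde\mu_l\ge\frac{\Pr(\mathrm{Bin}(M'+1,p)\ge l+1)}{2p(M'+1)}\ge\frac1{4(M'+1)}.$$
Together with (6), this yields
$$\mathbb E\big[\mathbb E[f_N\mid N']^2\big]=\sum_{l\le M}\frac{\tilde\psi_l^{\,2}}{4L^2\tilde\mu_l}\le C_p\,L\,e^{-2aL}.\tag{7}$$

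*Step 3: the block.* Let $\nu_0$ place $N\sim\mu$ open rounds uniformly among $w\ge M'$ rounds, and let $f^0(Z)=f_{|Z|}$. Given the reports, the posterior of $N$ depends only on the number $w'$ of disclosed rounds and the number of open rounds among them.

Given $N$ and $w'$, the latter number is hypergeometric. As $w\to\infty$, we have $w'/w\to p$ in probability, and this law tends to $\mathrm{Bin}(N,p)$. All sums involved have a fixed finite range, so the leakage tends to the left side of (7). Fix $w$ so large that the leakage is at most $C_pLe^{-2aL}$.

To obtain full support, put $\nu=\frac12(\nu_0+\text{uniform})$ and $f=f^0\nu_0/(2\nu)$. Then $|f|\le1$, and the signal is $s=\psi_0/(4L)$. The leakage equals $\sum_o\mathbb E[f\,\mathbb 1_o]^2/\Pr(o)$, summed over report vectors $o$. Our change divides each numerator by $4$ and each denominator by at most $2$, so the leakage does not increase.

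*Step 4: the reach.* Fix a deterministic probing strategy, and let $\vartheta(V)$ be the sign of $\mathbb E[f\mid V]$. An observer who sees only the reports can simulate the strategy. He answers every probe with "closed" and passes on the reports of the other rounds. Let $V'$ be the simulated view, $J$ the set of rounds probed in the simulation, and $N_J$ the number of open rounds in $J$.

The real and simulated runs agree until the first probe of an open round. Hence
$$\mathbb E\big[\mathbb 1\{\text{no win}\}\,|\mathbb E[f\mid V]|\big]=\mathbb E\big[f\,\vartheta(V')\,\mathbb 1\{N_J=0\}\big].$$
The simulation never reads the disclosure coins of the rounds in $J$. Given $Z$ and $V'$, the number $N'_J$ of disclosed open rounds in $J$ is therefore $\mathrm{Bin}(N_J,p)$.

Take $\phi$ from Lemma 1 with $\delta=e^{-L}$. The product $\vartheta(V')\phi(N_J')$ is a function of the reports. By Cauchy–Schwarz, the last display is at most
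$$\delta+\mathbb E\big[f\,\vartheta(V')\,\phi(N'_J)\big]\le\delta+\|\phi\|_\infty\sqrt v\le C_p\sqrt L\,e^{-L}.\qquad∎$$

**Proof of Theorem 1(b).** We apply Proposition 1. For $0<p<1$ we take $n=\lceil\ln T/\ln(1/q)\rceil$, so that $Tq^n\le1$.

*Case $p=1$.* Take $n=k=0$ and $\alpha=1/(8\sqrt T)$. The regret is at least $\sqrt T/64$.

*Case $1/2\le p<1$.* Take $k=0$ and $\alpha=T^{-1/3}/2$. The regret is at least $T^{2/3}/16-1/2$.

*Case $0<p<1/2$.* Use the block of Lemma 2 with $G=\lceil e^{2aL}/c\rceil$. Then
$$\Lambda\ge\Lambda_0:=e^{2aL}/(C_pL^4).$$
As $L\to\infty$,
$$\rho':=\frac{\ln\Lambda_0}{\ln(\Lambda_0/s)}\longrightarrow\frac{2a}{2a+1}=\rho(p).$$
Fix $L$ so that $\Lambda_0>1$ and $\rho'\ge\rho(p)-\varepsilon/2$. The block and $G$ now depend only on $p$ and $\varepsilon$.

Take $\alpha=1/2$ and $k=\lceil\ln T/\ln(\Lambda_0/s)\rceil$. Then $\Lambda^k\ge T^{\rho'}$ and $Ts^k\ge sT^{\rho'}$. The regret is at least $sT^{\rho'}/16-1/2$, which exceeds $T^{\rho(p)-\varepsilon}$ for large $T$.

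In each case $6n+kGw+2=O(\ln T)$.

*Case $p=0$.* This is Theorem 4(a) with blank reports. Its proof also goes through Proposition 1, so it tolerates the same side information. ∎

## E Proof of Theorem 4

For the lower bounds, take $n=0$, $\alpha=1/2$, and a block with $\Lambda>1$. Proposition 1 gives
$$\text{regret}\ \ge\ Ts^k/16\qquad\text{for }k=\lceil\ln(24T)/\ln\Lambda\rceil,\text{ provided }H\ge kGw+2.\tag{8}$$
If $\nu$ is a product distribution, the prices in these instances are independent.

**Part (a).** Let each of $w\ge2$ rounds be open independently with probability $1/w$. Put $\pi_0=(1-1/w)^w\in[1/4,1/e]$ and $f=\mathbb 1\{Z=0\}-\pi_0$. Then $s=\pi_0(1-\pi_0)\ge3/16$ and $c=1/w$.

Let $\ell=d\mathcal K_{1/2}/d\mathcal K_1$, evaluated at the report of round $h$. It is finite almost surely. The posterior probability that the round is open is $\hat Z_h=\ell/(\ell+w-1)$. By dominated convergence, as $w\to\infty$,
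$$\mathbb E\hat Z_h^2=\mathbb E[Z_h\hat Z_h]=\tfrac1w\,\mathbb E[\hat Z_h\mid Z_h=1]=o(1/w).$$
Since $\mathbb E[f\mid\text{reports}]=\prod_h(1-\hat Z_h)-\pi_0$, the leakage is
$$v=\big(1-2/w+o(1/w)\big)^w-\pi_0^2\longrightarrow0.$$
Recall that $r\le1$. Choosing first $w$ and then $G$ large makes $\Lambda$ as large as we like, while $s\ge3/16$. The claim follows from (8).

**Part (b).** Use one fair bit with $f=1-2Z$. Then $s=r=c=1/2$ and $v=0$, so $\Lambda=G/2$. Take $G=\lfloor\sqrt H\rfloor$. For large $H$ we have $\Lambda\ge H^{1/3}$, and hence
$$k\le1+\frac{3\log_2(24T)}{\log_2H}\le\frac{\sqrt H}2.$$
Thus $kG+2\le H$, and (8) gives regret $\Omega(T^{1-3/\log_2H})$.

**Part (c).** Rounding bids up to $\mathcal B$ changes no outcome. It therefore suffices to compete with the class $\Pi$ of the $K^d$ recency policies with bids in $\mathcal B$. Put $k=\lfloor\ln T/(8\ln(HK))\rfloor$. If $k=0$ the bound is trivial, so assume $k\ge1$.

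*Approximating the event of no win.* For a policy and a pair $(i,j)$, let $N=\sum_{i<h<j}\mathbb 1\{m_h<b_{ih}\}$. Bid $1$ in every round for the first $\lceil128H^2\ln(2HT)\rceil$ users. By (F5), with probability at least $1-1/T$ this estimates $\mathbb EN$ within $1/16$, simultaneously for all policies and pairs. The failure event contributes at most $2H$ to the regret, so assume success. Define $A(m)$ as follows.

- If the estimate exceeds $3k/16$, put $A=0$. Then $\mathbb EN\ge k/8$, so independence gives $\Pr(N=0)\le e^{-k/8}$.
- Otherwise put $A=\sum_{l<k}(-1)^l\binom Nl$. For $N\ge1$ this equals $\pm\binom{N-1}{k-1}$, so $|A-\mathbb 1\{N=0\}|\le\binom Nk$. Here $\mathbb EN\le k/4$, so independence gives $\mathbb E\binom Nk\le(\mathbb EN)^k/k!\le(e/4)^k$.

In both cases $\mathbb E|A-\mathbb 1\{N=0\}|\le e^{-k/8}$.

Let $\mathcal Z$ be the set of vectors in $\mathcal B^H$ with fewer than $k$ nonzero entries. Then $|\mathcal Z|\le(HK)^k\le T^{1/8}$. In the second case, $A$ is the sum of $\prod_{h\in J}(\mathbb 1\{m_h\ge b_{ih}\}-1)$ over sets $J$ of fewer than $k$ rounds between $i$ and $j$. Expanding the products, we can write in either case
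$$A=\sum_{z\in\mathcal Z}\lambda_z\,\mathbb 1\{m_h\ge z_h\text{ for all }i<h<j\},\qquad\sum_z|\lambda_z|\le(2H)^k\le T^{1/8}.$$

*The experiment.* Draw $(i,j)\in\mathcal P$, $z\in\mathcal Z$, $b\in\mathcal B$ and $\xi\in\{-1,1\}$ uniformly. Bid $1$ up to round $i$, and bid $z_h$ for $i<h<j$. Bid $b$ in round $j$ if $\xi=1$, and bid $0$ everywhere else. Output
$$S(\pi)=2dK|\mathcal Z|\;\xi U\,\lambda_z\;\mathbb 1\{i\in W^\pi\cup\{0\},\ b=b_{ij},\ \text{no win strictly between }i\text{ and }j\},$$
where $\lambda_z$ is the coefficient for $\pi$ and $(i,j)$.

The indicator does not depend on $\xi$. When it equals $1$, (1) shows that the mean of $2\xi U$, given the user and $(i,j,z,b)$, is within $2T^{-2}$ of $\theta_{ij}\mathbb 1\{m_j<b\}$. Averaging over $z$ produces $A$. After averaging over $b$, the pair and the user as well, we find that Lemma 3 applies with
$$B=2dK\bar U\,T^{1/4},\qquad\Delta=d\,(e^{-k/8}+2/T).$$
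With $\gamma=T^{-1/6}$, the total regret is $\tilde O(H^4K\,T^{5/6})+2dTe^{-k/8}$. Finally, $e^{-k/8}\le2T^{-1/(64\ln(HK))}$ and $1/(64\ln(HK))<1/6$. ∎

## F Auxiliary Technical Lemmas

**(F1) Exponential weights.** Let $Q_t\propto\exp(\eta\sum_{t'<t}\hat u_{t'})$ on a finite set $\Pi$, with $\eta|\hat u_t|\le1$. Then, for all $\pi\in\Pi$,
$$\sum_t\big(\hat u_t(\pi)-\langle Q_t,\hat u_t\rangle\big)\le\frac{\ln|\Pi|}\eta+\eta\sum_t\langle Q_t,\hat u_t^2\rangle.$$
This follows by applying $e^x\le1+x+x^2$ to the ratio of consecutive normalizing constants.

**(F2) Optimal design** (Kiefer and Wolfowitz, 1960). Every finite set $\mathcal X\subset\mathbb R^n$ carries a distribution $\mu$ such that $\langle z,x\rangle^2\le n\,\mathbb E_{x'\sim\mu}\langle z,x'\rangle^2$ for all $x\in\mathcal X$ and $z\in\mathbb R^n$.

**(F3) Uniform spacings.** The largest of the $n+1$ gaps formed by $n$ independent uniform points in $[0,1]$ has mean $\frac1{n+1}\sum_{l=1}^{n+1}\frac1l$.

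**(F4) Binomial median.** $\Pr(\mathrm{Bin}(n,p)\ge\lfloor np\rfloor)\ge1/2$.

**(F5) Dvoretzky–Kiefer–Wolfowitz inequality.** The empirical distribution function $\hat F$ of $n$ i.i.d. samples from $F$ satisfies $\Pr(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$.
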